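\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{The Normalising Factor of Riemannian Gaussian \\ Distributions, without Polar Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riemannian Gaussian distributions model data in the space $\mathcal{P}_m$ of $m\times m$ symmetric positive definite matrices. Their use rests on an exact formula for their normalising factor, obtained by Said, Bombrun, Berthoumieu and Manton. The original proof quotes two substantial results\,: the integration formula in polar coordinates, and the volume of the orthogonal group. The present paper gives a short, self-contained proof which needs neither. One diagonal entry of the matrix is exchanged for its smallest eigenvalue, by a substitution in a single real variable. A translation and two linear substitutions then reduce the size of the matrix from $m$ to $m-1$. The formula follows by induction, together with its exact constant, for every dimension and all values of the parameters. The sampling rule and the description of maximum likelihood estimates are recovered as well.
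\end{abstract}
\begin{IEEEkeywords}
Symmetric positive definite matrices, Gaussian distribution, normalising factor, Schur complement, eigenvalue density
\end{IEEEkeywords}

\section{Introduction}
Covariance matrices occur as data in medical imaging, radar and computer vision. A standard way of handling them is to give the space $\mathcal{P}_m$, of $m\times m$ real symmetric positive definite matrices, its Rao-Fisher metric. If $d$ and $dv$ are the distance and volume of this metric, the Riemannian Gaussian distribution $G(\bar Y,\sigma)$ has the density
\begin{equation} \label{eq:pdf}
p(Y|\,\bar Y,\sigma)=\frac{1}{\zeta(\sigma)}\exp\left[-\frac{d^{\,2}(Y,\bar Y)}{2\sigma^2}\right]
\end{equation}
with respect to $dv$, where $\bar Y\in\mathcal{P}_m$ and $\sigma>0$. Such densities go back to Pennec~\cite{pennec}, and Cheng and Vemuri~\cite{vemuri} showed that the factor $\zeta$ is independent of $\bar Y$. The main theorem of Said, Bombrun, Berthoumieu and Manton~\cite{said} (Proposition 4) adds to this an exact expression of $\zeta(\sigma)$, as an explicit constant times an integral over $\mathbb{R}^m$.

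In~\cite{said}, this expression is read off from the integration formula in polar coordinates~\cite{terras} and from the volume of the orthogonal group $\mathrm{O}(m)$~\cite{muirhead}. Later work has extended it to symmetric spaces~\cite{hajri}, evaluated it by Pfaffians~\cite{tierz}, and approximated it in high dimension~\cite{heuveline}. In each case, the polar integration formula is the starting point. The difficulty of the theorem lies in that formula and its constant, so a simpler proof has to simplify this part.

The proof given here starts from the following observation. If $t$ is the smallest eigenvalue of $Y\in\mathcal{P}_m$, then, for almost every $Y$, the matrix $Y-tI$ is a positive definite matrix $B$ of size $m-1$, carried by a hyperplane with slope $z\in\mathbb{R}^{m-1}$. In the variables $(t,z,B)$, Lebesgue measure turns out to be a product,
\begin{equation} \label{eq:product}
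dY\,=\,dt\,\times\,\frac{dz}{(1+|z|^2)^{m/2}}\,\times\,\det(B)\,dB
\end{equation}
The factor $\det(B)$ is the product of the gaps between $t$ and the other eigenvalues of $Y$, and the integral over $z$ supplies the constant. To obtain (\ref{eq:product}), it is enough to differentiate one real function of one real variable.

The closest earlier idea is the deflation of Edelman, Kostlan and Shub~\cite{eks}, who split off one eigenvalue of a real matrix by a Householder reflection. Identity (\ref{eq:product}) is a symmetric counterpart of their Jacobian formula, and the eigenvalue density which it implies is classical. Integration by means of Schur complements is a known technique for matrix Gamma and Beta integrals, see Mathai~\cite{mathai}. Shifting by the smallest eigenvalue is also familiar, in calculations which begin with the eigenvalue density~\cite{edelman}. The contribution claimed here is the elementary derivation of (\ref{eq:product}), and the resulting proof of the theorem. No earlier occurrence of this derivation is known to the author.

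Section \ref{sec:geo} fixes the distance and the volume, and derives (\ref{eq:product}) in the proof of Proposition \ref{prop:eig}. Section \ref{sec:gauss} deduces the main theorem, which is Proposition \ref{prop:z}. Its complete proof consists of Propositions \ref{prop:cong}, \ref{prop:eig} and \ref{prop:z}. Proposition \ref{prop:mle} then recovers the link between maximum likelihood and centres of mass, by standard arguments. Section \ref{sec:compare} compares the proof with the existing ones. The results of~\cite{said} on testing, asymptotic normality and mixtures are not revisited.

\section{Geometry and integration on $\mathcal{P}_m$} \label{sec:geo}
Paragraph \ref{subsec:metric} describes the distance and volume which enter (\ref{eq:pdf}). Paragraph \ref{subsec:eig} integrates functions of the eigenvalues.

Throughout, $\dagger$ is the transpose, $|\cdot|$ is the Euclidean norm of a vector, and $\Vert V\Vert^2=\tr(V^2)$ for a symmetric matrix $V$. The eigenvalues of $Y$, in increasing order, form the vector $\lambda(Y)=(\lambda_1(Y),\ldots,\lambda_m(Y))$. In integrals, $dY=\prod_{i\le j}dY_{ij}$ is Lebesgue measure. The integrands in this section are non-negative Borel functions, so Tonelli's theorem allows any order of integration.

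\subsection{The Rao-Fisher metric\,: distance and volume} \label{subsec:metric}
The Rao-Fisher metric assigns the length $\Vert Y^{-1/2}HY^{-1/2}\Vert$ to a symmetric matrix $H$, viewed as a tangent vector at $Y$. As in~\cite{said}, the distance in (\ref{eq:pdf}) is given by the classical expression
\begin{equation} \label{eq:distance}
d(Y,Z)=\Vert\log(Z^{-1/2}\,Y Z^{-1/2})\Vert
\end{equation}
(That this is the distance induced by the metric is checked in Appendix \ref{app}.) The volume is computed next.

\begin{proposition}[Congruence and volume] \label{prop:cong}
For $S\in\mathcal{P}_m$, the bijection $Y\mapsto SYS$ of $\mathcal{P}_m$ multiplies $dY$ by $\det(S)^{m+1}$. It preserves the Riemannian volume, which is
\begin{equation} \label{eq:dv}
dv(Y)=2^{\frac{m(m-1)}{4}}\det(Y)^{-\frac{m+1}{2}}\,dY
\end{equation}
\end{proposition}
\textbf{Proof\,: } Let $(u_i)$ be an orthonormal basis with $Su_i=s_iu_i$. The matrices $u_iu_j^\dagger+u_ju_i^\dagger$, for $i\le j$, form an eigenbasis of the linear map $Y\mapsto SYS$. Its determinant is therefore $\prod_{i\le j}s_is_j=\det(S)^{m+1}$.

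At the identity, the metric is $\sum_iH_{ii}^2+2\sum_{i<j}H_{ij}^2$, whose volume density is $2^{m(m-1)/4}$. The metric at $Y$ is its pullback by $H\mapsto Y^{-1/2}HY^{-1/2}$, which gives (\ref{eq:dv}). Invariance follows from $\det(SYS)=\det(S)^2\det(Y)$. \hfill$\blacksquare$

\subsection{Integration\,: removing the smallest eigenvalue} \label{subsec:eig}
The statement of Proposition \ref{prop:eig} is well known. Its proof is the main point of the present paper.

\begin{proposition}[Functions of the eigenvalues] \label{prop:eig}
For every Borel function $F\ge0$ on $(0,\infty)^m$,
\begin{equation} \label{eq:eig}
\int_{\mathcal{P}_m}F(\lambda(Y))\,dY=c_m\int_{0<x_1<\ldots<x_m}F(x)\prod_{i<j}(x_j-x_i)\,dx
\hspace{1cm} c_m=\prod_{k=1}^m\frac{\pi^{k/2}}{\Gamma(k/2)}
\end{equation}
\end{proposition}
\textbf{Proof\,: } The case $m=1$ holds because $c_1=1$. Let $m\ge2$, and assume the result for $m-1$. By completing the square, the symmetric matrix
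$$
Y=\begin{pmatrix}C&b\\ b^\dagger&y\end{pmatrix}\hspace{1cm} b\in\mathbb{R}^{m-1},\; y\in\mathbb{R}
$$
belongs to $\mathcal{P}_m$ exactly when $C\in\mathcal{P}_{m-1}$ and $y>b^\dagger C^{-1}b$. \\[0.1cm]
--- \textit{One scalar substitution.} Fix $C$ and $b$, and put
\begin{equation} \label{eq:secular}
y=t+b^\dagger(C-tI)^{-1}b\hspace{1cm}0<t<\lambda_1(C)
\end{equation}
Then $dy/dt=1+|z|^2$, where $z=(C-tI)^{-1}b$. Moreover, $y\to\infty$ as $t\to\lambda_1(C)$, unless $b$ is orthogonal to the eigenspace of $\lambda_1(C)$. For each $C$, these exceptional $b$ form a proper subspace, which has measure zero. For all other $b$, (\ref{eq:secular}) is an increasing bijection onto the required range $y>b^\dagger C^{-1}b$. \\[0.1cm]
--- \textit{Three affine substitutions.} With $t$ fixed, replace $C$ by $A=C-tI$. With $A$ fixed, replace $b$ by $z=A^{-1}b$. With $z$ fixed, replace $A$ by $B=SAS$, where $S=(I+zz^\dagger)^{1/2}$. Since $\det(S)^2=1+|z|^2$, and by Proposition \ref{prop:cong} in size $m-1$, these substitutions give
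$$
dC=dA\hspace{1cm}db=\det(A)\,dz\hspace{1cm}dA=(1+|z|^2)^{-m/2}\,dB
$$
The variables $(t,z,B)$ now range over $(0,\infty)\times\mathbb{R}^{m-1}\times\mathcal{P}_{m-1}$. The factors coming from $dy$ and $db$ multiply to $(1+|z|^2)\det(A)=\det(B)$. This proves (\ref{eq:product}). \\[0.1cm]
--- \textit{The eigenvalues.} Let $K=(\,I\;\;z\,)$, a matrix of size $(m-1)\times m$. Since $KK^\dagger=S^2$, the rows of $Q=S^{-1}K$ are orthonormal, and
$$
Y-tI=\begin{pmatrix}A&Az\\ z^\dagger A&z^\dagger Az\end{pmatrix}=K^\dagger AK=Q^\dagger BQ
$$
The eigenvalues of $Y-tI$ are thus $0$ and those of $B$. By (\ref{eq:product}),
\begin{equation} \label{eq:recursion}
\int_{\mathcal{P}_m}F(\lambda(Y))\,dY=a_m\int_0^\infty\!\!\int_{\mathcal{P}_{m-1}}F\big(t,\,t+\lambda_1(B),\ldots,t+\lambda_{m-1}(B)\big)\det(B)\,dB\,dt
\end{equation}
where $a_m=\int_{\mathbb{R}^{m-1}}(1+|z|^2)^{-m/2}dz$. This constant is found from the Gaussian integral,
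$$
\Gamma(m/2)\,a_m=\int_0^\infty\!\!\int_{\mathbb{R}^{m-1}}s^{\frac m2-1}e^{-s(1+|z|^2)}\,dz\,ds=\pi^{\frac{m-1}{2}}\int_0^\infty s^{-\frac12}e^{-s}\,ds=\pi^{\frac m2}
$$
so that $a_mc_{m-1}=c_m$. Apply the induction hypothesis to the integral over $B$ in (\ref{eq:recursion}), and write $x_1=t$ and $x_{j+1}=t+\lambda_j(B)$. The factor $\det(B)$ becomes $\prod_{j\ge2}(x_j-x_1)$, and the induction hypothesis provides the other factors of (\ref{eq:eig}). \hfill$\blacksquare$

\section{Riemannian Gaussian distributions} \label{sec:gauss}
Paragraph \ref{subsec:z} proves the main theorem. Paragraph \ref{subsec:mle} turns to its statistical consequences.

\subsection{The normalising factor} \label{subsec:z}
For $\bar Y\in\mathcal{P}_m$ and $\sigma>0$, define
$$
\zeta(\bar Y,\sigma)=\int_{\mathcal{P}_m}\exp\left[-\frac{d^{\,2}(Y,\bar Y)}{2\sigma^2}\right]dv(Y)
$$
In~\cite{said}, the result is expressed through the constant $\omega_m=2^m\pi^{m^2/2}/\Gamma_m(m/2)$, where the multivariate Gamma function has the value $\Gamma_m(m/2)=\pi^{m(m-1)/4}\prod_{k=1}^m\Gamma(k/2)$. Comparing powers of $\pi$ shows that $\omega_m=2^mc_m$.

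\begin{proposition}[Main theorem, \cite{said}] \label{prop:z}
Let $m\ge1$, $\bar Y\in\mathcal{P}_m$ and $\sigma>0$. \\
(i) The integral $\zeta(\bar Y,\sigma)$ equals $\zeta(I,\sigma)$. \\
(ii) This common value $\zeta(\sigma)$ is finite, and
\begin{equation} \label{eq:z}
\zeta(\sigma)=\frac{\omega_m}{m!\,2^m}\;8^{\frac{m(m-1)}{4}}\int_{\mathbb{R}^m}e^{-|r|^2/2\sigma^2}\prod_{i<j}\sinh\left(|r_i-r_j|/2\right)dr
\end{equation}
\end{proposition}
\textbf{Proof\,: } For (i), substitute $Y=\bar Y^{1/2}X\bar Y^{1/2}$. Then $d(Y,\bar Y)=d(X,I)$ by (\ref{eq:distance}), and $dv(Y)=dv(X)$ by Proposition \ref{prop:cong}.

For (ii), let $g\ge0$ be a symmetric Borel function on $\mathbb{R}^m$. Integrate $g(\log\lambda(Y))$ against (\ref{eq:dv}), using Proposition \ref{prop:eig}, and put $x_i=e^{r_i}$, so that
$$
x_j-x_i=2\,e^{(r_i+r_j)/2}\sinh\left((r_j-r_i)/2\right)
$$
Each $e^{r_i}$ receives the exponent $\frac{m-1}{2}$ from these differences, $1$ from $dx_i$, and $-\frac{m+1}{2}$ from (\ref{eq:dv}). These add up to zero. The powers of $2$ combine to $2^{m(m-1)/4}\,2^{m(m-1)/2}=8^{m(m-1)/4}$. After removing the ordering of the $r_i$,
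\begin{equation} \label{eq:radial}
\int_{\mathcal{P}_m}g(\log\lambda(Y))\,dv(Y)=\frac{c_m}{m!}\;8^{\frac{m(m-1)}{4}}\int_{\mathbb{R}^m}g(r)\prod_{i<j}\sinh\left(|r_i-r_j|/2\right)dr
\end{equation}
Since $d(Y,I)=|\log\lambda(Y)|$, the choice $g(r)=e^{-|r|^2/2\sigma^2}$ gives (\ref{eq:z}). The integral converges because each $\sinh$ factor is at most $e^{|r|}$. \hfill$\blacksquare$ \\[0.15cm]
\indent \textbf{Remark (conventions)\,:} The volume element is first displayed in~\cite{said} without the factor $2^{m(m-1)/4}$ of (\ref{eq:dv}). However, its polar expression there, and the constant in (\ref{eq:z}), correspond to (\ref{eq:dv}). If the factor is dropped, then $8^{m(m-1)/4}$ must be replaced by $2^{m(m-1)/2}$. The distribution $G(\bar Y,\sigma)$ is the same under both conventions. \\[0.15cm]
\indent \textbf{Remark (sampling)\,:} No information was lost by avoiding eigenvectors. Let $Y\sim G(I,\sigma)$, let $U$ be uniform on $\mathrm{O}(m)$, and let $r$ have density proportional to the integrand of (\ref{eq:z}), all three being independent. Orthogonal conjugation preserves eigenvalues, and it preserves $dY$ because it preserves $\Vert\cdot\Vert$. Hence $U^\dagger YU\sim G(I,\sigma)$. For a fixed $X \in \mathcal{P}_m$, the law of $U^\dagger XU$ depends only on $\lambda(X)$, by invariance of the law of $U$. By (\ref{eq:radial}), $\lambda(Y)$ and $\lambda(\mathrm{diag}(e^r))$ have the same law. Therefore $U^\dagger\,\mathrm{diag}(e^r)\,U\sim G(I,\sigma)$, and the substitution used for item (i) gives
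$$
\bar Y^{1/2}\,U^\dagger\,\mathrm{diag}(e^r)\,U\,\bar Y^{1/2}\sim G(\bar Y,\sigma)
$$
This is the sampling rule of~\cite{said}.

\subsection{Maximum likelihood and centre of mass} \label{subsec:mle}
Given $Y_1,\ldots,Y_N\in\mathcal{P}_m$, let $\mathcal{E}_N(Y)=N^{-1}\sum_nd^{\,2}(Y,Y_n)$. By Proposition \ref{prop:z}, the likelihood of these data is
\begin{equation} \label{eq:likelihood}
\prod_{n=1}^Np(Y_n|\,\bar Y,\sigma)=\left[\,\zeta(\sigma)\,e^{\,\mathcal{E}_N(\bar Y)/2\sigma^2}\,\right]^{-N}
\end{equation}
The next statement collects the conclusions drawn from this in~\cite{said} (Propositions 7, 9(i) and 10). It plays no part in the proof of Proposition \ref{prop:z}.

\begin{proposition}[Maximum likelihood estimates] \label{prop:mle}
(i) The function $\mathcal{E}_N$ has a unique minimiser $\hat Y_N$, the centre of mass of the data. \\
(ii) If the $Y_n$ are not all equal, then (\ref{eq:likelihood}) has the unique maximiser $(\hat Y_N,\hat\sigma_N)$, where $\hat\sigma_N$ is the only solution of
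\begin{equation} \label{eq:sigma}
\sigma^3\,\frac{d}{d\sigma}\log\zeta(\sigma)=\mathcal{E}_N(\hat Y_N)
\end{equation}
(iii) If $Y_1,Y_2,\ldots$ are independent with law $G(\bar Y,\sigma)$, then $\bar Y$ is the unique minimiser of $Y\mapsto\mathbb{E}\,d^{\,2}(Y,Y_1)$, and $\hat Y_N\to\bar Y$ almost surely.
\end{proposition}
\textbf{Proof\,: } See Appendix \ref{app}. \hfill$\blacksquare$ \\[0.15cm]
\indent The condition in (ii) is not stated in~\cite{said}, but it is necessary. When all the data coincide, the likelihood at $\hat Y_N$ is $\zeta(\sigma)^{-N}$, which decreases strictly in $\sigma>0$ and has no maximum.

\section{Comparison with earlier proofs} \label{sec:compare}
The passage from (\ref{eq:eig}) to (\ref{eq:z}) is routine, see for instance~\cite{tierz}. The present proof should therefore be measured against the known derivations of (\ref{eq:eig}), constant included, and not only against~\cite{said}. Four approaches are considered here. \\[0.1cm]
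--- \textit{Polar coordinates}~\cite{terras,muirhead,agz}. The map $(U,x)\mapsto U^\dagger\,\mathrm{diag}(x)\,U$ is differentiated along $\mathrm{O}(m)$. The formal calculation is quick. A full proof also needs charts or invariant forms on this group, the removal of matrices with repeated eigenvalues, and a count of the $m!\,2^m$ preimages. The constant then requires a second calculation, either the volume of $\mathrm{O}(m)$ or an integral of Selberg type. Establishing such constants was the main purpose of Mood's paper~\cite{mood}. None of these steps occurs in Proposition \ref{prop:eig}. \\[0.1cm]
--- \textit{Tridiagonal models}~\cite{dumitriu,forrester}. These reach all $\beta$-ensembles, which the present argument does not. As a proof of (\ref{eq:eig}), they need a reduction to tridiagonal form, the inverse spectral theorem for tridiagonal matrices, and the Jacobian of the resulting non-linear map in $2m-1$ variables. \\[0.1cm]
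--- \textit{Bordering}~\cite{rains}, see also~\cite{forrester} (Section 4.3). This induction uses the same equation (\ref{eq:secular}), but follows all of its $m$ roots at once, as they interlace the eigenvalues of $C$. It needs a Jacobian of Cauchy type, and then an integral of Dixon-Anderson type to eliminate the eigenvalues of $C$. Here, only the smallest root is used, and the induction is applied to $B$ instead of $C$. The eigenvalues of $B$ are already eigenvalues of $Y-tI$, so none has to be eliminated. \\[0.1cm]
--- \textit{Deflation}~\cite{eks}, see also~\cite{fyodorov}. Adapted to symmetric matrices, this leads to a recursion equivalent to (\ref{eq:recursion}), with $a_m$ appearing as the area of a hemisphere. It requires differentiating a conjugation by a reflection which varies with the eigenvector, and identifying the area element of the sphere in the resulting Jacobian. Here, this is replaced by the derivative of (\ref{eq:secular}). The matrices $S$ and $Q$ are used only with $z$ held fixed, and are never differentiated. \\[0.1cm]
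\indent What remains in the proof of Proposition \ref{prop:z} is the spectral theorem, Tonelli's theorem, substitutions which are affine or in one variable, and the Gaussian integral.

\appendices
\section{Proof of Proposition \ref{prop:mle}} \label{app}
The argument compares $\mathcal{P}_m$ with its tangent space, in the manner of Karcher~\cite{karcher}. It uses the exponential metric increasing property, see~\cite{bhatia} (Chapter 6)\,: for symmetric matrices $V$ and $W$,
\begin{equation} \label{eq:emi}
d(e^V,e^W)\ge\Vert V-W\Vert
\end{equation}
The usual proof is recalled first, since it also yields (\ref{eq:distance}). \\[0.2cm]
\indent --- \textbf{Proof of (\ref{eq:emi}) and (\ref{eq:distance})}\,: along a smooth curve $Y=e^V$, one has $\dot Y=\int_0^1e^{uV}\dot Ve^{(1-u)V}du$. At a given point of the curve, choose an orthonormal basis in which $V=\mathrm{diag}(v_1,\ldots,v_m)$. Then
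$$
\big(Y^{-1/2}\,\dot Y\,Y^{-1/2}\big)_{ij}=\dot V_{ij}\int_{-1/2}^{1/2}\cosh\big(u(v_i-v_j)\big)\,du
$$
The integral is at least $1$. The Rao-Fisher length of the curve $Y$ is therefore at least the Euclidean length of the curve $V$, which proves (\ref{eq:emi}). The curve $s\mapsto e^{sV}$, $0\le s\le1$, has length $\Vert V\Vert$, so $d(e^V,I)=\Vert V\Vert$. Finally, congruences preserve the squared length $\tr[(Y^{-1}H)^2]$, and hence preserve $d$. This gives (\ref{eq:distance}). \hfill$\blacksquare$ \\[0.2cm]
\indent --- \textbf{Proof of the proposition}\,: let $V$ be a random symmetric matrix with $\mathbb{E}\Vert V\Vert^2<\infty$, and put $\mathcal{E}(Y)=\mathbb{E}\,d^{\,2}(Y,e^V)$. Squaring (\ref{eq:emi}) and taking expectations,
\begin{equation} \label{eq:variance}
\mathcal{E}(e^W)\,\ge\,\mathcal{E}(I)-2\,\tr(W\,\mathbb{E}V)+\Vert W\Vert^2
\end{equation}
In particular, $I$ is the unique minimiser of $\mathcal{E}$ whenever $\mathbb{E}V=0$.

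For (i), let $e^V$ have the empirical distribution of the data, so that $\mathcal{E}=\mathcal{E}_N$. The continuous function $W\mapsto\mathcal{E}_N(e^W)$ tends to infinity with $\Vert W\Vert$, by (\ref{eq:variance}). Hence $\mathcal{E}_N$ has a minimiser, which may be taken to be $I$ after a congruence. By the rule $\frac{d}{ds}\tr\,\varphi(X)=\tr(\varphi'(X)\dot X)$, with $\varphi=\log^2$,
$$
\left.\frac{d}{ds}\right|_{s=0}d^{\,2}(e^{sW},Y_n)=\left.\frac{d}{ds}\right|_{s=0}\tr\,\log^2\!\big(e^{-sW/2}\,Y_n\,e^{-sW/2}\big)=-2\,\tr(W\log Y_n)
$$
The average of these derivatives vanishes for every $W$. Thus $\mathbb{E}V=0$, and the minimiser is unique.

For (ii), note that $\hat Y_N$ is the unique maximiser of (\ref{eq:likelihood}) for each fixed $\sigma$. Put $D=\mathcal{E}_N(\hat Y_N)>0$ and $s=1/2\sigma^2$. It remains to minimise
$$
h(s)=\zeta(\sigma)\,e^{sD}=\int_{\mathcal{P}_m}e^{\,s\,(D-d^{\,2}(Y,I))}\,dv(Y)
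$$
This is a Laplace transform, finite for all $s>0$, so it is smooth, and differentiating under the integral gives $h''>0$. As $s\to0$, it tends to infinity by Fatou's lemma, since $\mathcal{P}_m$ has infinite volume by (\ref{eq:radial}). As $s\to\infty$, it tends to infinity because the set where $d^{\,2}(Y,I)<D/2$ has positive volume. Therefore $h$ has exactly one stationary point, its global minimiser. Differentiating $\log h$ with respect to $\sigma$ gives (\ref{eq:sigma}).

For (iii), a congruence reduces the problem to $\bar Y=I$. Let $V=\log Y_1$, which has finite second moment by (\ref{eq:radial}). Its law is invariant under orthogonal conjugation, so $\mathbb{E}V$ is a multiple of $I$. The trace of $\mathbb{E}V$ is zero, by (\ref{eq:radial}), because the integrand of (\ref{eq:z}) is even in $r$. Hence $\mathbb{E}V=0$, which proves the first assertion. For the second, apply (\ref{eq:variance}) to the empirical distribution, with $e^W=\hat Y_N$. Since $\mathcal{E}_N(\hat Y_N)\le\mathcal{E}_N(I)$, the Cauchy-Schwarz inequality gives
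$$
d(\hat Y_N,I)=\Vert W\Vert\,\le\,2\,\Big\Vert\frac1N\sum_{n=1}^N\log Y_n\Big\Vert
$$
The right-hand side tends to zero almost surely, by the strong law of large numbers. \hfill$\blacksquare$

\end{document}
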